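\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{array,amsmath,amssymb,amsthm}
\usepackage{setspace}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Recovering Generic Mixtures of Species Trees from Quartet Gene Tree Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
Suppose that loci fall into $r$ hidden classes, that each class follows the multispecies coalescent on its own species tree, and that only the pooled distributions of unrooted quartet gene trees are known. We prove that on $n\geq 2r+4$ taxa these distributions determine the $r$ unrooted trees, their inner branch lengths and the class proportions, among all mixtures with at most $r$ classes. This holds for arbitrary binary topologies and generic numerical parameters. For $r\geq2$ it fails when $n\leq 2r+2$, so the bound is optimal up to one taxon. Genericity is needed only on a subset of $2r+4$ taxa, and all other taxa may be attached in any way. Given $r$, such a subset, and a bound $h$ on the diameters of the trees, a joining algorithm recovers all $r$ binary trees with high probability from $Ce^{\kappa h}f^{-2}\log n$ true gene trees. Here $f\leq1$ is a lower bound on the inner branch lengths, and the constants $C,\kappa$ depend only on the mixture induced on the subset. The running time is polynomial for fixed $r$.
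\end{abstract}

\tableofcontents

\section{Introduction}

Many methods of species tree estimation begin by reducing the data to a table which lists, for any four taxa, how often each of the three unrooted quartet trees was observed. If all loci follow the multispecies coalescent on one species tree, then the limit of this table determines the unrooted tree and its inner branch lengths (Allman, Degnan and Rhodes \cite{ADR}). Kreidl \cite{Kreidl} turned this fact into a polynomial time algorithm, quartet neighbor joining, by proving a cherry picking theorem for the table.

His application to nine prokaryotes points to a further problem. The ribosomal proteins gave one tree and the full set of proteins gave another, and he notes evidence of horizontal transfer among the non-ribosomal ones. If different classes of loci do have different histories, and we are not told which locus belongs to which class, then the table is an average over several species trees. A single quartet supplies only two numbers, and the table does not record which quartets were seen at the same locus. We ask whether it still determines the individual trees, and how many of them it can separate.

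The closest earlier results known to us are the following.

(1) For one species tree, quartet neighbor joining and ASTRAL \cite{ASTRAL} are statistically consistent. Shekhar, Roch and Mirarab \cite{SRM} showed that exact ASTRAL needs of the order of $f^{-2}\log n$ gene trees in the worst case, where $f$ is the length of the shortest inner branch.

(2) Quartet distributions identify most features of level-1 species networks (Sol\'is-Lemus and An\'e \cite{SNaQ}, Ba\~nos \cite{Banos}). There the alternative histories of a locus are tied together by one network. Allman, Long and Rhodes \cite{ALR} treat classes of loci with different substitution processes, but on one species tree.

(3) Mixtures of several trees have been studied for sequence data without a coalescent, and are used in practice \cite{MAST}. Generic identifiability of arbitrary topologies is known for two or three classes under certain group-based models \cite{APRS,LS}. Rhodes and Sullivant \cite{RS} and Kagy and Sullivant \cite{KS} allow many classes, provided that the trees share deep splits.

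(4) For $r$ arbitrary binary trees and group-based models, Ba\~nos et al.\ \cite{Dimensions} proved that the mixture model has the expected dimension if $n\geq 2r+5$. A dimension statement does not by itself give uniqueness.

(5) Mossel and Roch \cite{MR} reconstruct mixtures of a fixed number of large trees from sequences of polynomial length. They require sufficiently different topologies, and they sort the individual sites into classes, which cannot be done once the data have been averaged.

We prove three results for mixtures of $r$ species trees. First, for arbitrary binary topologies on $n\geq 2r+4$ taxa and generic numerical parameters, no other mixture with at most $r$ classes has the same quartet table. It is enough that the mixture induced on some $2r+4$ of the taxa is generic (Theorem \ref{thm:main}). The topologies may be equal, similar or unrelated. Second, for $r\geq 2$ generic identifiability fails when $n\leq 2r+2$, and for $n\leq 2r-1$ it fails even for the topologies (Theorem \ref{thm:sharp}). So for even $n\geq 6$, the largest number of classes which can be separated generically, whatever their binary topologies, is exactly $n/2-2$. Third, suppose that $r$, a generic subset as above, and a bound $h$ on the diameters are given. Then all $r$ binary trees can be estimated from $Ce^{\kappa h}f^{-2}\log n$ true gene trees, in polynomial time for fixed $r$ (Theorem \ref{thm:estimation}). The constants depend only on the mixture induced on the subset, and they are not explicit.

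We use two known ideas from the theory of secant varieties. Uniqueness of a decomposition is deduced from a second order condition on tangent spaces, following Chiantini and Ciliberto \cite{CC} and the Hessian criterion of \cite{COV}. Independence of tangent spaces is proved by degeneration and induction, in the spirit of \cite{AH,Draisma}. What makes them apply here, with the right constant, is a lemma on cherries. It shows that a class which is degenerated towards two of its cherries can be confused only with classes sharing these cherries.

Section \ref{sect:model} introduces the model and states the main theorem. Section \ref{sect:cherries} proves the lemma on cherries and generic uniqueness, and Section \ref{sect:sharp} treats the case of too few taxa. In Section \ref{sect:attach} we remove the genericity assumption from all but $2r+4$ taxa and prove a stability estimate. The algorithm is given in Section \ref{sect:algorithm}.

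\section{Mixtures under the multispecies coalescent}\label{sect:model}

\subsection{Overview}

Let $T$ be a set of $n\geq4$ taxa, with one lineage sampled per taxon and locus. By a \emph{species tree} we mean an unrooted tree $S$ with leaf set $T$, without vertices of degree two, and with positive lengths in coalescent units on its inner edges. The coalescent runs on a rooted version of $S$, but nothing below depends on the root or on the pendant edges. A binary tree has $n-2$ inner vertices and $n-3$ inner edges. Any other tree may be regarded as a binary one in which some inner edges have length zero.

For a split $\sigma$ of $T$ with at least two taxa on each side, let $\ell_S(\sigma)$ be the length of the corresponding edge, and zero if there is none. Sums over splits always run over splits of this kind. The \emph{diameter} of $S$ is the largest distance between two inner vertices. We write $S|Y$ for the species tree induced on $Y\subset T$.

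\begin{definition}[Mixture]
An \emph{$r$-class mixture} $M$ consists of species trees $S_1,\dots,S_r$ on $T$ and weights $\pi_1,\dots,\pi_r\geq0$ with sum $1$. Each locus independently chooses a class $t$ with probability $\pi_t$, and its gene tree is drawn from the multispecies coalescent on $S_t$. Mixtures which differ only in the numbering of their classes are considered equal.
\end{definition}

Since zero weights are allowed, this includes mixtures with fewer than $r$ classes. The restriction $M|Y$ is formed class by class, and the diameter of $M$ is the largest diameter of its trees. We put
\begin{equation}\label{eqn:dist}
\dist(M,M')=\min\sum_{t=1}^r\Bigl(|\pi_t-\pi'_t|+\sum_\sigma|\ell_{S_t}(\sigma)-\ell_{S'_t}(\sigma)|\Bigr),
\end{equation}
with the minimum taken over the numberings of the classes of $M'$.

To an inner edge $e$ of length $\ell_e$ we attach the parameter $x_e=\exp(-\ell_e)$. Fix $r$ binary topologies. A statement holds for a \emph{generic} mixture with these topologies if it holds outside the zero set of a nonzero polynomial in $\pi_1,\dots,\pi_{r-1}$ and the edge parameters. The exceptions then have Lebesgue measure zero.

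\subsection{Quartet distributions}

Let $S$ be binary and let $q$ be a set of four taxa. The inner edge of $S|q$ corresponds to a path between two distinct inner vertices of $S$, the \emph{inner path} of $q$. Every path between two distinct inner vertices arises in this way. Let $x^q$ be the product of the $x_e$ along the inner path. By \cite{ADR}, a gene tree displays the topology of $S|q$ with probability $1-\frac23x^q$, and each of the other two topologies with probability $\frac13x^q$.

We subtract $\frac13$ from all these probabilities. Let $\eps_{ab|cd}$ be the vector indexed by the three topologies on $\{a,b,c,d\}$ which has the entry $\frac23$ at $ab|cd$ and $-\frac13$ elsewhere. Any two of the three vectors of this form are a basis of the plane of vectors with sum zero. The \emph{quartet tables} of a tree and of a mixture are
\begin{equation}\label{eqn:table}
\Phi_S(x)=\bigl((1-x^q)\,\eps_{S|q}\bigr)_q,\qquad P_M=\sum_{t=1}^r\pi_t\,\Phi_{S_t}(x_t),
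\end{equation}
where $x_t$ is the vector of edge parameters of $S_t$. We use the maximum norm on tables. The entry of $\Phi_S$ at $q$ is the sum, over the three topologies $Q$ on $q$, of $(1-e^{-\ell(Q)})\eps_Q$, where $\ell(Q)$ is the total length of the splits displaying $Q$. Hence
\begin{equation}\label{eqn:lipschitz}
\|P_M-P_{M'}\|\leq\dist(M,M').
\end{equation}

We call an $r$-class mixture $M$ \emph{identifiable} if every $r$-class mixture $M'$ with $P_{M'}=P_M$ equals $M$. Nothing is assumed about the topologies or the parameters of $M'$. Some condition on $M$ is necessary. For instance, $\Phi_S$ is affine in each $x_e$, so two classes which differ only in the length of one edge have the table of a single class.

\begin{theorem}[Identifiability]\label{thm:main}
Let $r\geq1$, let $Y$ be a set of $2r+4$ taxa, and fix any $r$ binary topologies on $Y$. A generic mixture $M_0$ with these topologies has the following property: every $r$-class mixture $M$ on any finite set $T\supset Y$ with $M|Y=M_0$ is identifiable.

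In particular, for any $r$ binary topologies on $n\geq 2r+4$ taxa, a generic mixture is identifiable.
\end{theorem}

In the first statement, the taxa outside $Y$ may form polytomies, or clades which have the same branch lengths in several classes. The proof is completed in Section \ref{subsect:proofmain}.

\section{Cherries and generic uniqueness}\label{sect:cherries}

In this section $S_1,\dots,S_r$ are binary topologies on $T$, and all parameters are complex. We drop the condition on the sum of the weights and study the polynomial map
\[
\Psi(\lambda,x)=\sum_{t=1}^r\lambda_t\,\Phi_{S_t}(x_t),\qquad(\lambda,x)\in\C^r\times\C^{r(n-3)}.
\]
Here `generic' means outside a proper algebraic subset.

\subsection{Tangent vectors and cherries}

Consider one tree $S$ with nonzero parameters $x_e$. An \emph{edge vector} $\xi$ assigns a number to each inner edge, and $\one_e$ is the indicator of the edge $e$. We write $\xi(u,v)$ for the sum of $\xi$ along the path between the inner vertices $u$ and $v$, and $\xi(q)$ for its sum along the inner path of $q$. For fixed $u$, the numbers $\xi(u,v)$ with $v\neq u$ can be prescribed freely and determine $\xi$. For $\gamma\in\C$ put
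\[
\tau(\gamma,\xi)=\Bigl(\bigl(\gamma(1-x^q)+\xi(q)\,x^q\bigr)\,\eps_{S|q}\Bigr)_q .
\]
Let $\tau_t$ be this linear map for the class $t$, and let $W(x)$ be the sum of the images of $\tau_1,\dots,\tau_r$. If no $\lambda_t$ vanishes, then $W(x)$ is the image of the differential $d\Psi$ at $(\lambda,x)$.

\begin{definition}[Independence]
The classes are \emph{independent} at $x$ if the equation $\sum_t\tau_t(\gamma_t,\xi_t)=0$ implies that all $\gamma_t$ and all $\xi_t$ vanish.
\end{definition}

For nonzero $\lambda_1,\dots,\lambda_r$ this says that $d\Psi$ is injective. Like any full rank condition, it holds generically as soon as it holds at one point.

The inner edges of $S|Y$ correspond to edge-disjoint paths in $S$. We restrict $x$ to $Y$ by multiplying along these paths, and $\xi$ by adding along them. The entries of $\tau(\gamma,\xi)$ at the subsets of $Y$ then form the vector $\tau(\gamma,\xi|Y)$ of the tree $S|Y$. The map $x\mapsto x|Y$ is surjective, so generic parameters restrict to generic parameters.

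For two fixed taxa $a,b$ we write $K_t(c,d)=x_t^{\{a,b,c,d\}}$. Suppose that $\{a,b\}$ is a cherry of $S_t$, and that $e$ is the inner edge at this cherry. Then $\tau_t(0,\one_e)$ has the entry $K_t(c,d)\eps_{ab|cd}$ at $\{a,b,c,d\}$, and it vanishes at all sets which do not contain both $a$ and $b$.

\begin{lemma}\label{lem:K}
Let $Z\subset T\setminus\{a,b\}$ with $|Z|\geq k+1$. Consider at most $k$ classes whose restrictions to $Z\cup\{a,b\}$ have the cherry $\{a,b\}$. For generic parameters, their functions $K_t$ are linearly independent on the pairs from $Z$.
\end{lemma}

\begin{proof}
In the restricted tree, the inner path of $\{a,b,c,d\}$ runs from the vertex of the cherry to any of the other $|Z|-1$ inner vertices. So at least $k$ distinct monomials occur among the entries of $K_t$. As $x_t$ varies, the vectors $K_t$ therefore span a space of dimension at least $k$. We can thus choose the parameters class by class so that each $K_t$ lies outside the span of its predecessors.
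\end{proof}

\begin{lemma}[Cherry lemma]\label{lem:cherry}
Let $n\geq5$ and let $a,b$ be distinct taxa.
\begin{enumerate}
\item[(i)] If an edge vector $\xi\neq0$ of a binary tree restricts to zero on $T\setminus\{a\}$ and on $T\setminus\{b\}$, then $\{a,b\}$ is a cherry and $\xi$ is supported on the inner edge at this cherry.
\item[(ii)] Suppose that the classes are independent on $T\setminus\{a\}$ and on $T\setminus\{b\}$, and that $w=\sum_t\tau_t(\gamma_t,\xi_t)$ vanishes at every set which does not contain both $a$ and $b$. Let $J$ be the set of classes with the cherry $\{a,b\}$, and $e_t$ the inner edge at this cherry. Then all $\gamma_t$ vanish, $\xi_t=0$ for $t\notin J$, and $\xi_t=\alpha_t\one_{e_t}$ for $t\in J$ with some $\alpha_t\in\C$. In particular
\[
w_{\{a,b,c,d\}}=\sum_{t\in J}\alpha_tK_t(c,d)\,\eps_{ab|cd}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Restriction to $T\setminus\{a\}$ maps a space of dimension $n-3$ onto one of dimension $n-4$. Its kernel is spanned by $\one_e$ if the neighbor of $a$ meets a single inner edge $e$, and by $\one_e-\one_{e'}$ if it meets two inner edges $e,e'$. For $n\geq5$, distinct inner vertices meet distinct sets of inner edges. So in (i) the taxa $a$ and $b$ have the same neighbor, which proves the claim. In (ii), $w$ restricts to zero on both subsets. By independence $\gamma_t=0$, and $\xi_t$ restricts to zero on both. Now apply (i).
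\end{proof}

\subsection{Picking two cherries}

\begin{lemma}\label{lem:two}
Let $S$ be a binary tree on $n\geq2r+3$ taxa, $r\geq1$. There are two cherries $\{a,b\}$ and $\{a',b'\}$, and a partition of the subtrees hanging from the path between them into two groups, whose taxon sets $H$ and $H'$ satisfy $|H|\geq r$ and $|H'|\geq r-1$.
\end{lemma}

\begin{proof}
Choose an inner vertex none of whose three branches has more than $n/2$ taxa. As $n\geq5$, the two largest branches have at least two taxa each. In each of them walk away from the vertex, always towards a child with the most taxa, until a cherry is reached.

List the hanging subtrees of the first branch, beginning at its cherry, then those of the second branch in the same way, and finally the third branch. By construction, each of them has at most two more taxa than all its predecessors together. It follows by induction along the list that consecutive subset sums of the sizes differ by at most $2$. The total is $n-4\geq2r-1$, so some subset has the sum $r-1$ or $r$. This subset and its complement, in a suitable order, are the two groups.
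\end{proof}

We apply the lemma to $S=S_r$ and fix some notation for the next two proofs. Let $u,u'$ be the vertices of the two cherries, and $e,e'$ the inner edges at them. For an inner vertex $v$ let $o(v)$ be the nearest vertex on the path from $u$ to $u'$. Put $\chi(u)=0$ and $\chi(u')=1$. For any other inner vertex put $\chi(v)=0$ if the subtree hanging at $o(v)$ belongs to $H$, and $\chi(v)=1$ if it belongs to $H'$. Thus $\chi(v)=\chi(o(v))$.

Let $\zeta$ be the edge vector with $\zeta(u,v)=\chi(v)$. It vanishes off the path from $u$ to $u'$. Hence $\zeta(u',v)=1-\chi(v)$ and $|\zeta(v,v')|\leq1$ for all inner vertices $v,v'$. We also record the following.
\begin{itemize}
\item[($*$)] For distinct $c,d\in H\cup\{a'\}$, the inner path of $\{a,b,c,d\}$ joins $u$ to a vertex with $\chi=0$. For distinct $c,d\in H'\cup\{a\}$, the inner path of $\{a',b',c,d\}$ joins $u'$ to a vertex with $\chi=1$.
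\end{itemize}
Finally, we write $K'_t(c,d)=x_t^{\{a',b',c,d\}}$.

\begin{theorem}[Independence]\label{thm:independent}
For any $r$ binary topologies on $n\geq2r+3$ taxa, the classes are independent at generic $x$.
\end{theorem}

\begin{proof}
We use induction on $r$, the case $r=0$ being empty. Start from generic $x$, and multiply the parameter of each inner edge $g$ of $S_r$ by $s^{\omega_g}$, where
\[
\omega=2\zeta+4\cdot\one_e+3\cdot\one_{e'}
\]
and $s\to\infty$. The other classes stay fixed. The monomial $x_r^q$ is multiplied by $s^{\omega(q)}$. With $v$ denoting an inner vertex other than $u,u'$, the exponents are:
\begin{center}
\begin{tabular}{|l|c|}
\hline
inner path of $q$ & $\omega(q)$\\
\hline\hline
$(u,u')$ & $9$\\
$(u,v)$ with $\chi(v)=1$ & $6$\\
$(u',v)$ with $\chi(v)=0$ & $5$\\
$(u,v)$ with $\chi(v)=0$ & $4$\\
$(u',v)$ with $\chi(v)=1$ & $3$\\
any other path & $\leq2$\\
\hline
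\end{tabular}
\end{center}
We consider $n-2$ rescaled tangent vectors of the deformed class.
\begin{enumerate}
\item[(A)] The vector $s^{-9}\tau_r(1,0)$ has a nonzero limit supported on $\{a,b,a',b'\}$.
\item[(B)] For each $v\neq u'$ with $\chi(v)=1$, let $\xi(u,\cdot)$ be the indicator of $v$. Then $s^{-6}\tau_r(0,\xi)$ has a nonzero limit supported on the sets with inner path $(u,v)$.
\item[(C)] For each $v\neq u$ with $\chi(v)=0$, let $\xi(u',\cdot)$ be the indicator of $v$. If $\chi(v')=1$, then
\[
\xi(u,v')=\xi(u',u)+\xi(u',v')-2\xi(u',o(v'))=0 .
\]
So $s^{-5}\tau_r(0,\xi)$ has a nonzero limit supported on the sets with inner path $(u',v)$.
\item[(D)] The coefficient of $\tau_r(1,\zeta)$ at $q$ is $1+(\zeta(q)-1)s^{\omega(q)}x_r^q$, and $\zeta(q)=1$ in the first three rows of the table. So $-s^{-4}\tau_r(1,\zeta)$ converges. Its limit has the entry $K_r(c,d)\eps_{ab|cd}$ at the sets $\{a,b,c,d\}$ of the fourth row, and vanishes elsewhere. It is nonzero because $H\neq\emptyset$.
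\end{enumerate}
These $n-2$ limits have disjoint supports. Let $w$ be a linear combination of them, with coefficient $\gamma$ on the limit (D), and suppose that
\begin{equation}\label{eqn:relation}
w=\sum_{t<r}\tau_t(\gamma_t,\xi_t).
\end{equation}
We claim that all $\gamma_t$ and $\xi_t$ vanish. For $r=1$ there is nothing to show, so let $r\geq2$.

Every set in the support of $w$ contains $\{a,b\}$ or $\{a',b'\}$. After restriction to $T\setminus\{b'\}$, only sets containing $\{a,b\}$ remain. By induction the first $r-1$ classes are independent on every subset of $n-2\geq2(r-1)+3$ taxa. So Lemma \ref{lem:cherry}(ii) applies to them on $T\setminus\{b'\}$. With its notation, ($*$) gives
\[
\gamma K_r=\sum_{t\in J}\alpha_tK_t\quad\text{on the pairs from }H\cup\{a'\}.
\]
At most $r$ classes occur here, and $|H\cup\{a'\}|\geq r+1$. By Lemma \ref{lem:K} all $\alpha_t$ vanish. Thus for $t<r$ we have $\gamma_t=0$, and $\xi_t$ restricts to zero on $T\setminus\{b'\}$. Exchanging $a'$ and $b'$ shows the same for $T\setminus\{a'\}$.

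Now restrict \eqref{eqn:relation} to $T\setminus\{b\}$ and apply Lemma \ref{lem:cherry}(ii) to the pair $a',b'$. None of the limits is supported in the fifth row of the table. So by ($*$) the resulting combination of at most $r-1$ functions $K'_t$ vanishes on the pairs from $H'\cup\{a\}$. This set has at least $r$ elements, and Lemma \ref{lem:K} shows that $\xi_t$ restricts to zero on $T\setminus\{b\}$ as well. If $\xi_t$ were nonzero, Lemma \ref{lem:cherry}(i) would make both $\{a',b'\}$ and $\{a',b\}$ cherries of $S_t$, which is impossible. This proves the claim.

Hence $w=0$, and all coefficients of $w$ vanish. The $n-2$ limits and the $(r-1)(n-2)$ columns of $\tau_1,\dots,\tau_{r-1}$ are therefore linearly independent. For large finite $s$ it follows that $W$ has dimension $r(n-2)$. So the classes are independent at one point, and hence generically.
\end{proof}

For an edge vector $\xi$ and an inner edge $g$ of $S_t$, put
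\[
R_t(\xi,g)=\bigl(\xi(q)\,\one_g(q)\,x_t^q\,\eps_{S_t|q}\bigr)_q .
\]
This is the derivative of $\tau_t(0,\one_g)$ when $\log x_t$ moves in the direction $\xi$.

\begin{theorem}[Rigidity]\label{thm:rigid}
For any $r$ binary topologies on $n\geq2r+4$ taxa and generic $x$, the following holds for each class $t$. If $R_t(\xi,g)\in W(x)$ for all inner edges $g$ of $S_t$, then $\xi=0$.
\end{theorem}

\begin{proof}
We may assume $t=r$. The vector $R_r(\xi,e)$ is supported on sets containing $\{a,b\}$, and $R_r(\xi,e')$ on sets containing $\{a',b'\}$. By Theorem \ref{thm:independent} the $r$ classes are independent on every subset of $n-1$ taxa, so Lemma \ref{lem:cherry}(ii) applies to both vectors. Let $J$ and $J'$ be the sets of classes $t<r$ with the cherry $\{a,b\}$ and $\{a',b'\}$, respectively. We obtain numbers $\alpha_t,\beta_t$ with
\begin{align}
\xi(u,v)&=\alpha_r+\sum_{t\in J}\alpha_t\frac{K_t(c,d)}{K_r(c,d)},\label{eqn:first}\\
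\xi(u',v)&=\beta_r+\sum_{t\in J'}\beta_t\frac{K'_t(c,d)}{K'_r(c,d)}.\label{eqn:second}
\end{align}
There is one equation \eqref{eqn:first} for each set $\{a,b,c,d\}$, where $(u,v)$ is its inner path in $S_r$. Likewise there is one equation \eqref{eqn:second} for each set $\{a',b',c,d\}$. This is a homogeneous linear system in $(\xi,\alpha,\beta)$ whose coefficients are rational functions of $x$. It suffices to find one $x$ at which it has only the zero solution.

Start from generic $x$, multiply the parameter of each inner edge $g$ of $S_r$ by $s^{\zeta_g}$, and let $s\to\infty$. Then $K_r$ is multiplied by $s^{\chi(v)}$ and $K'_r$ by $s^{1-\chi(v)}$. The system converges. The sum disappears from \eqref{eqn:first} if $\chi(v)=1$ and from \eqref{eqn:second} if $\chi(v)=0$, and the other equations are unchanged.

Consider a solution of the limit system. Then $\xi(u',v)=\beta_r$ whenever $\chi(v)=0$. For such a $v$ we apply this to $v$, $o(v)$ and $u$, and find $\xi(o(v),v)=0$ and $\xi(u,o(v))=0$. Thus $\xi(u,v)=0$ whenever $\chi(v)=0$. By ($*$) and \eqref{eqn:first}, the function $\alpha_rK_r+\sum_{t\in J}\alpha_tK_t$ vanishes on the pairs from $H\cup\{a'\}$. Lemma \ref{lem:K} gives $\alpha=0$. Then $\xi(u,v)=\alpha_r=0$ also for $\chi(v)=1$, so $\xi=0$ and $\beta_r=0$. Finally, $\sum_{t\in J'}\beta_tK'_t$ vanishes on the pairs from $H'\cup\{a\}$, and Lemma \ref{lem:K} gives $\beta=0$. The limit system has full column rank, and so does the system for large $s$.
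\end{proof}

\subsection{From rigidity to uniqueness}

The next proof adapts the argument of \cite{CC,COV} to the situation where the competing decomposition may use other topologies.

\begin{theorem}[Generic uniqueness]\label{thm:unique}
Fix $r$ binary topologies on $n\geq2r+4$ taxa, and let $(\lambda,x)$ be generic. If
\begin{equation}\label{eqn:two}
\sum_{t=1}^r\lambda_t\Phi_{S_t}(x_t)=\sum_{j=1}^r\lambda'_j\Phi_{S'_j}(x'_j)
\end{equation}
with any binary topologies $S'_j$ and any complex $\lambda',x'$, then the triples $(S'_j,\lambda'_j,x'_j)$ are a permutation of the triples $(S_t,\lambda_t,x_t)$.
\end{theorem}

\begin{proof}
There are finitely many choices of $S'_1,\dots,S'_r$, so we fix one and call the corresponding map $\Psi'$. The solutions of \eqref{eqn:two} which are not permutations form a constructible set. Suppose that its projection to the $(\lambda,x)$-space is Zariski dense. By generic smoothness the projection has a local holomorphic section. Thus there is a holomorphic map $G\colon(\lambda,x)\mapsto(\lambda',x')$ on an open set $U$ with $\Psi=\Psi'\circ G$, which at no point is a permutation as in the statement.

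By Theorem \ref{thm:independent}, $d\Psi$ is injective at generic points. The two parameter spaces have the same dimension, so $dG$ is invertible there, and $G$ is locally open. We may therefore shrink $U$ to a polydisc on which $dG$ is invertible, Theorems \ref{thm:independent} and \ref{thm:rigid} apply to both $x$ and $x'$, no parameter vanishes, and no monomial $x_t^q$ equals $1$. On $U$ the images of $d\Psi$ and $d\Psi'$ agree, that is, $W(x)=W'(x')$.

Fix $x$ and vary $\lambda_t$. Each vector $\tau'_j(0,\one_g)$ stays in the fixed space $W(x)$, and so does its derivative. This derivative is $R'_j(\xi,g)$ with $\xi=\partial\log x'_j/\partial\lambda_t$. By Theorem \ref{thm:rigid} we have $\xi=0$. Hence $x'$ depends on $x$ only, and differentiating \eqref{eqn:two} gives
\begin{equation}\label{eqn:linear}
\Phi_{S_t}(x_t)=\sum_jm_{jt}\,\Phi_{S'_j}(x'_j),\qquad m_{jt}=\frac{\partial\lambda'_j}{\partial\lambda_t}.
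\end{equation}
The matrix $(m_{jt})$ is invertible, because $dG$ is invertible and block triangular.

Let $\partial$ be the derivative with respect to an edge parameter of a class other than $t$. Applying it to \eqref{eqn:linear} we get
\[
0=\sum_j\tau'_j\bigl(\partial m_{jt},\,-m_{jt}\,\partial\log x'_j\bigr).
\]
By independence $m_{jt}\,\partial x'_j=0$. So if $m_{jt}$ is not identically zero, then $x'_j$ depends on $x_t$ only. This cannot happen for two values of $t$, since $x'_j$ would then be constant and $dG$ singular. After renumbering, $(m_{jt})$ is therefore diagonal, and $\Phi_{S_t}(x_t)=m_{tt}\Phi_{S'_t}(x'_t)$.

The three vectors $\eps$ belonging to a set $q$ are pairwise non-proportional. Hence $S_t$ and $S'_t$ have the same quartets, and so they are equal \cite{SempleSteel}. Let $y,z$ be the parameters of two adjacent inner edges. Then $1-y$, $1-z$ and $1-yz$ are coefficients of the table, and
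\[
(1-y)+(1-z)-(1-yz)=(1-y)(1-z).
\]
In passing from $x'_t$ to $x_t$, the left side is multiplied by $m_{tt}$ and the right side by $m_{tt}^2$. Both sides are nonzero, so $m_{tt}=1$ and $x'_t=x_t$. Independence now gives $\lambda'=\lambda$, contrary to the choice of $G$.
\end{proof}

\begin{corollary}\label{cor:generic}
For any $r$ binary topologies on $n\geq2r+4$ taxa, a generic mixture is identifiable, and $d\Psi$ is injective at its parameters.
\end{corollary}

\begin{proof}
The set where Theorem \ref{thm:unique} or the injectivity of $d\Psi$ fails is invariant under scaling $\lambda$ by nonzero constants. So is its Zariski closure, which is a proper subset. It therefore cannot contain the hyperplane $\sum\lambda_t=1$. Non-binary competitors are covered by taking some $x'_e$ equal to $1$.
\end{proof}

\section{Too few taxa}\label{sect:sharp}

For a binary topology $S$, let $L_S$ be the space of real tables whose entry at $q$ is a multiple of $\eps_{S|q}$, with a coefficient depending only on the inner path of $q$. It has dimension $\binom{n-2}{2}$. The functions $1-x^q$ belonging to distinct inner paths are linearly independent, so $L_S$ is the span of the tables $\Phi_S(x)$.

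\begin{theorem}[Sharpness]\label{thm:sharp}
Let $r\geq2$ and $n\geq4$, and consider $r$-class mixtures in which all classes have the same binary topology $S$.
\begin{enumerate}
\item[(i)] If $n\leq2r+2$, a generic such mixture shares its table with infinitely many others.
\item[(ii)] If $n\leq2r-1$ and $S$ is a caterpillar, then for a nonempty open set of such mixtures the same table is produced by an $r$-class mixture in which three different binary topologies have positive weight.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) There are $r(n-2)-1$ free parameters, and the tables lie in $L_S$. For $n\geq5$ we have $\binom{n-2}{2}\leq r(n-2)-\frac{n-2}{2}<r(n-2)-1$, and for $n=4$ we have $1<2r-1$. Near a generic point the parametrization has constant rank, so its fibers have positive dimension.

(ii) Put $k=r-2\geq1$, and extend $S$ to a binary tree $\tilde S$ on $2k+3\geq n$ taxa. By Theorem \ref{thm:independent}, the map $\Psi$ for $k$ copies of $\tilde S$ has generic rank $k(2k+1)=\dim L_{\tilde S}$. Restriction maps $L_{\tilde S}$ onto $L_S$. Hence the map $\Psi$ for $k$ copies of $S$ is a submersion to $L_S$ at some point $\theta_0$ with edge parameters in $(0,1)$, with $\lambda_t>0$, and with $\sum\lambda_t<1$. By the implicit function theorem there is an open ball $B\subset L_S$ such that, for every sufficiently small $F\in L_S$, each table in $B$ has the form
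\begin{equation}\label{eqn:fill}
\sum_{t=1}^k\lambda_t\Phi_S(x_t)+\Bigl(1-\sum_{t=1}^k\lambda_t\Bigr)F
\end{equation}
with $(\lambda,x)$ close to $\theta_0$.

Let $\{a,b\}$ be a cherry of $S$ and $c$ the next taxon along the caterpillar. Give $S$ very short inner edges, with parameters $y$. Let $S'$ and $S''$ arise by exchanging $c$ with $b$ and with $a$, respectively. Put
\[
F_1=\Phi_S(y),\qquad F_2=\tfrac12\bigl(\Phi_{S'}(y)+\Phi_{S''}(y)\bigr).
\]
We check that $F_2\in L_S$. At sets containing at most one of $a,b,c$ it agrees with $F_1$. At sets containing exactly two of them, the three trees display the same quartet. The coefficient of $F_2$ there is invariant under exchanging $a$ and $b$, and it depends on the other two taxa only through the far end of the inner path. At $\{a,b,c,d\}$ the entry is a multiple of $\eps_{ac|bd}+\eps_{bc|ad}=-\eps_{ab|cd}$, with a coefficient independent of $d$. So $F_2\in L_S$.

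Taking $F=F_1$ in \eqref{eqn:fill}, and dividing the last weight between two classes, shows that some $r$-class mixture on $S$ has its table in $B$. The set of such mixtures is open. Taking $F=F_2$ shows that each table in $B$ also comes from $k$ classes on $S$, one on $S'$ and one on $S''$.
\end{proof}

\begin{corollary}
Let $n\geq6$ be even. Generic $r$-class mixtures are identifiable for all choices of binary topologies if and only if $r\leq n/2-2$.
\end{corollary}

\begin{proof}
Combine Corollary \ref{cor:generic} and Theorem \ref{thm:sharp}(i).
\end{proof}

\section{Attaching further taxa}\label{sect:attach}

From now on all parameters are real, and $Y$ is a set of $2r+4$ taxa. A binary tree on $Y$ has $2r+1$ inner edges. We use standard facts on semialgebraic sets, for which see \cite[Chapter 2]{BCR}.

\subsection{Attachment points}

Let $S$ be a binary species tree on $Y$. Let $|S|$ be the metric space obtained from $S$ by making each pendant edge a half-line, and let $d$ be its metric. A species tree on $Y\cup\{i\}$ which restricts to $S$ is given by the point $p\in|S|$ at which $i$ is attached. Let $\phi(p)$ be the part of its table at the sets containing $i$.

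Explicitly, let $a,b,c\in Y$ have the median vertex $v$, and let $\bar p$ be the point nearest to $p$ on the three paths from $v$ to $a,b,c$. If $\bar p$ lies on the path to $a$, then
\[
\phi(p)_{\{i,a,b,c\}}=\bigl(1-e^{-d(\bar p,v)}\bigr)\eps_{ia|bc}.
\]
The function $\phi$ is continuous, and smooth along each closed edge. A \emph{velocity} of size $\gamma_1+\gamma_2$ is a vector
\begin{equation}\label{eqn:velocity}
\gamma_1\dot\phi_1(p)-\gamma_2\dot\phi_2(p),\qquad\gamma_1,\gamma_2\geq0,
\end{equation}
where $\dot\phi_1(p)$ and $\dot\phi_2(p)$ are the one-sided derivatives of $\phi$ in two different directions at a point $p$. If $p$ is not a vertex, then $\dot\phi_2(p)=-\dot\phi_1(p)$.

A species tree on $Y\cup\{i,j\}$ which restricts to $S$ is given by the attachment points $p,\tilde p$ of $i,j$ and the length $\ell$ of the split $\{i,j\}|Y$. Here $\ell=0$ unless $p=\tilde p$. The lengths of the other splits depend only on $p$ and $\tilde p$. Moving one of these points by a distance $\rho$ changes them by at most $2\rho$ in total. For distinct $a,b\in Y$ let $\psi(p)_{ab}=\exp(-d(p,[a,b]))$, where $[a,b]$ is the path from $a$ to $b$. The entry of the table at $\{i,j,a,b\}$ is the entry for $\ell=0$ plus
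\begin{equation}\label{eqn:stem}
(1-e^{-\ell})\,\psi(p)_{ab}\,\eps_{ij|ab}.
\end{equation}

We describe a point on an edge by $e^{-\rho}$, where $\rho$ is its distance from an end of the edge. Then $\phi$, $\psi$ and the velocities depend semialgebraically on the points and on the edge parameters $x$ of $S$.

\begin{lemma}\label{lem:fibers}
Fix the topology of $S$ and a vector $w$. In each of the following cases, the set of $x\in(0,1)^{2r+1}$ for which $w$ has the stated form has dimension at most one:
\begin{enumerate}
\item[(a)] $w=\phi(p)-\phi(p')$ with $p\neq p'$;
\item[(b)] $w$ is a velocity of size $1$;
\item[(c)] $w=\psi(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The \emph{type} of $(p,p')$ records the vertex or open edge containing each point, and their order if they lie on the same edge. There are finitely many types, and we fix one. For an inner vertex $v$ let $o$ be the point of the segment $[p,p']$ nearest to $v$, and put
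\[
A_v=e^{-d(o,v)}\bigl(1-e^{-d(p,o)}\bigr),\qquad A'_v=e^{-d(o,v)}\bigl(1-e^{-d(p',o)}\bigr).
\]
We claim that these numbers are obtained from $w$ by linear forms which depend only on the type. By symmetry we consider $A_v$. If $o=p$, it is zero. Otherwise choose a taxon $a$ such that the path from $p'$ to $a$ passes through $p$. The path from $v$ to $a$ then passes through $o$ and $p$. Choose $b,c$ in the other two directions at $v$. If $v\notin[p,p']$, then
\[
w_{\{i,a,b,c\}}=\bigl(e^{-d(o,v)}-e^{-d(p,v)}\bigr)\eps_{ia|bc}=A_v\,\eps_{ia|bc}.
\]
If $v\in[p,p']$, we may assume that $p'$ equals $v$ or lies in the direction of $b$. Then $w_{\{i,a,b,c\}}$ is $A_v\eps_{ia|bc}$ plus a multiple of $\eps_{ib|ac}$. This proves the claim.

Now suppose that $w$ and the single number $d(p,p')$ are given. For the vertices $v$ on $[p,p']$, the value $A_v$ gives $d(p,v)$. For any other $v$, the point $o$ is such a vertex or one of $p,p'$. So $d(p,o)$ and $d(p',o)$ are known. They are not both zero, and hence $A_v$ or $A'_v$ gives $d(o,v)$. All inner edge lengths are thus determined.

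(b) The velocity \eqref{eqn:velocity} is the limit of $(\phi(p_1)-\phi(p_2))/\rho$ as $\rho\to0$, where $p_1,p_2$ lie at distances $\gamma_1\rho,\gamma_2\rho$ from $p$ in the two directions. For small $\rho$ the type of $(p_1,p_2)$ is constant. If $\gamma_1+\gamma_2=1$, then $(A_v+A'_v)/\rho\to e^{-d(p,v)}$. So $w$ and the type determine the distances from $p$ to all inner vertices. This leaves finitely many possibilities for $x$.

(c) Fix the vertex or open edge containing $p$. For an inner vertex $v$, choose $a,b$ in two different directions at $v$ which do not lead to $p$. Then $w_{ab}=e^{-d(p,v)}$, and we conclude as in (b).
\end{proof}

\begin{definition}[Regular mixture]\label{def:regular}
Let $M_0$ be an $r$-class mixture on $Y$ with binary trees $S_t$ and distinct positive weights $\pi_t$. Let $\phi_t,\psi_t$ be the above functions for $S_t$. We call $M_0$ \emph{regular} if it is identifiable, $d\Psi$ is injective at its parameters, and the following hold.
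\begin{enumerate}
\item[(a)] The map $(p_1,\dots,p_r)\mapsto\sum_t\pi_t\phi_t(p_t)$ is injective.
\item[(b)] If $w_t$ is a velocity of $S_t$ for each $t$, and one of them has size $1$, then $\sum_t\pi_tw_t\neq0$.
\item[(c)] The vectors $\psi_1(p_1),\dots,\psi_r(p_r)$ are linearly independent for all $p_t\in|S_t|$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
For any $r$ binary topologies on $Y$, a generic mixture is regular.
\end{lemma}

\begin{proof}
By Corollary \ref{cor:generic} only (a), (b) and (c) need proof. Fix positive weights. A failure of one of these conditions gives a relation $\sum_t\pi_tw_t=0$ in which one vector, say $w_1$, has the corresponding form in Lemma \ref{lem:fibers}. Each other $w_t$ is, respectively, a difference $\phi_t(p)-\phi_t(p')$, a velocity, or a multiple of some $\psi_t(p)$.

For given $x_t$, such vectors form a set of dimension at most two. For velocities, the two parameters are the position and the size if $p$ is not a vertex, and $\gamma_1,\gamma_2$ if it is. So the pairs $(x_t,w_t)$ with $t\geq2$ together range over a set of dimension at most $(r-1)(2r+3)$. They determine $w_1$, which confines $x_1$ to a set of dimension at most one. The exceptional $x$ therefore form a set of dimension at most
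\[
(r-1)(2r+3)+1=r(2r+1)-2 .
\]
This holds for all weights. Hence the exceptional parameters form a semialgebraic set of less than full dimension, and such a set lies in the zero set of a nonzero polynomial.
\end{proof}

\subsection{Stability}

\begin{theorem}[Stability]\label{thm:stable}
Let $M_0$ be regular. There are constants $C_0,\kappa_0>0$, depending only on $M_0$, with the following property. Let $Z\supset Y$ with $|Z\setminus Y|\leq2$, and let $M,M'$ be $r$-class mixtures on $Z$ of diameter at most $h$ with $M|Y=M_0$. Then
\[
\dist(M,M')\leq C_0\,e^{\kappa_0h}\,\|P_M-P_{M'}\| .
\]
\end{theorem}

\begin{proof}
Put $\eta=\|P_M-P_{M'}\|$. We first fix $h$ and prove $\dist(M,M')=O(\eta)$, with constants depending on $M_0$ and $h$. As the distance is bounded, we may assume that $\eta$ is small. We treat $Z=Y\cup\{i,j\}$ with two new taxa. For smaller $Z$ the proof stops earlier.

\emph{Step 1: the taxa in $Y$.} The $r$-class mixtures on $Y$ of diameter at most $h$ form a compact space, on which the table is continuous. Since $M_0$ is identifiable, $M'|Y$ is close to $M_0$ when $\eta$ is small. After renumbering it has the same topologies, because the trees of $M_0$ are binary with positive edge lengths. The injectivity of $d\Psi$ then gives $\dist(M_0,M'|Y)=O(\eta)$.

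Replace the weights of $M'$ by those of $M_0$. Stretch each inner edge of $M'|Y$ uniformly to its length in $M_0$, carrying the attachment points along. This moves $M'$ by $O(\eta)$, and by \eqref{eqn:lipschitz} it moves its table by $O(\eta)$. So we may assume that $M'|Y=M_0$ and $\|P_M-P_{M'}\|=O(\eta)$. The attachment points of both mixtures lie in compact sets depending only on $M_0$ and $h$. The lengths $\ell_t,\ell'_t$ of the split $\{i,j\}|Y$ are at most $h$.

\emph{Step 2: the attachment points.} We claim that on these compact sets
\begin{equation}\label{eqn:points}
\rho:=\max_td(p_t,p'_t)=O\Bigl(\Bigl\|\sum_t\pi_t\bigl(\phi_t(p_t)-\phi_t(p'_t)\bigr)\Bigr\|\Bigr).
\end{equation}
Otherwise there is a sequence of configurations with $\rho>0$ along which the norm divided by $\rho$ tends to zero. We may assume that all points converge. If $\rho$ does not tend to zero, their limits contradict condition (a) of Definition \ref{def:regular}.

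Suppose that $\rho\to0$. Pass to a subsequence on which, for each $t$, the points $p_t,p'_t$ lie on one fixed closed edge or on two fixed adjacent ones. Since $\phi_t$ is smooth on closed edges, $(\phi_t(p_t)-\phi_t(p'_t))/\rho$ converges along a further subsequence to a velocity $w_t$ of size $\lim d(p_t,p'_t)/\rho$. One of these sizes is $1$, and $\sum_t\pi_tw_t=0$. This contradicts (b) and proves \eqref{eqn:points}. So in each class the attachment points of $i$ in $M$ and $M'$ are at distance $O(\eta)$, and the same holds for $j$.

\emph{Step 3: the split $\{i,j\}|Y$.} Compare the two tables at the sets $\{i,j,a,b\}$. By Step 2 and \eqref{eqn:lipschitz}, the entries for $\ell=0$ differ by $O(\eta)$. The functions $\psi_t$ are Lipschitz, so \eqref{eqn:stem} gives
\[
\sum_t\pi_t\bigl(e^{-\ell'_t}-e^{-\ell_t}\bigr)\psi_t(p_t)=O(\eta),
\]
where $p_t$ is the attachment point of $i$ in class $t$ of $M$. By (c) and compactness, the least singular value of the matrix with columns $\psi_t(p_t)$ is bounded away from zero. Hence $\ell_t-\ell'_t=O(\eta)$. Together with Step 2 this gives $\dist(M,M')=O(\eta)$.

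\emph{Step 4: dependence on $h$.} Define $\dist^*$ as in \eqref{eqn:dist}, with $e^{-\ell}$ in place of each length $\ell$. For diameters at most $h$ we have $\dist^*\leq\dist\leq e^h\dist^*$. Let $\Lambda(e^h)$ be the least nonnegative constant such that $\dist^*(M,M')\leq\Lambda(e^h)\|P_M-P_{M'}\|$ for all $M,M'$ as in the theorem. We have shown that it is finite. It is nondecreasing, and by the Tarski--Seidenberg theorem it is a semialgebraic function of $e^h$. A semialgebraic function of one variable grows at most polynomially \cite[Section 2.6]{BCR}, and the theorem follows.
\end{proof}

\subsection{Proof of the identifiability theorem}\label{subsect:proofmain}

To assemble a tree from its restrictions to the sets $Y\cup\{i,j\}$ we use fixed anchor taxa, as Sayyari and Mirarab \cite{Anchors} do for a single species tree. Fix distinct $y_0,y_1,y_2\in Y$.

\begin{definition}[Level of a pair]
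Let $S$ be a species tree on $T\supset Y$. For distinct taxa $i,j\neq y_0$, let $E_S(i,j)$ be the total length of the splits which separate $y_0$ from both $i$ and $j$. The \emph{level} of the pair is
\[
D_S(i,j)=E_S(i,j)-E_S(y_1,y_2).
\]
\end{definition}

Root $S$ at the neighbor of $y_0$. Up to an additive constant, $D_S(i,j)$ is the distance from the root to the most recent common ancestor of $i$ and $j$. So $D_S$ determines $S$. Indeed, the clades containing $i$ are the sets $\{i\}\cup\{j:D_S(i,j)\geq\rho\}$ with $\rho\in\R$, and the edge lengths are differences of levels.

Moreover, $D_S(i,j)$ does not change when $S$ is restricted to $Y\cup\{i,j\}$. A split which has fewer than two taxa on one side after this restriction is counted in both terms of $D_S(i,j)$ or in neither.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:regular} we may assume that $M_0$ is regular. Let $M|Y=M_0$ and $P_{M'}=P_M$. Theorem \ref{thm:stable}, with $h$ a bound for both diameters, shows that $M$ and $M'$ agree on each set $Y\cup\{i,j\}$. The weights are distinct, so the matching of the classes is the same for all $i,j$. Matched classes have the same levels for all pairs, and hence the same tree. The last sentence of the theorem is contained in Corollary \ref{cor:generic}.
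\end{proof}

\section{A joining algorithm for mixtures}\label{sect:algorithm}

\subsection{The algorithm}

The last proof suggests an estimator. We separate the classes on small sets of taxa, and then join neighbors within each class.

\begin{algorithm}\label{alg:join}
\textbf{Input}: The quartet frequencies of $N$ gene trees on $T$, the number $r$, a set $Y\subset T$ of $2r+4$ taxa, and a number $h\geq1$.

\textbf{Output}: An $r$-class mixture on $T$.

\textbf{Step 1.} Subtract $\frac13$ from the frequencies to obtain the empirical table. For each pair of taxa $i,j\neq y_0$, find an $r$-class mixture on $Y\cup\{i,j\}$ of diameter at most $h$ whose table is nearest to the empirical table on this set, up to an additive error of $N^{-1/2}$.

\textbf{Step 2.} Number the classes of each fitted mixture by increasing weight. Let $\hat D_t(i,j)$ be the level of $i,j$ in class $t$ of the mixture fitted for this pair. Take the weights of the output from any one of the fits.

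\textbf{Step 3.} For each $t$, start from the clusters $\{i\}$, $i\neq y_0$. While more than one cluster remains, choose $i,j$ in different clusters with $\hat D_t(i,j)$ maximal, and join their clusters at a new vertex of level $\hat D_t(i,j)$. Attach $y_0$ to the last vertex. The inner edge lengths are the differences of levels.\qed
\end{algorithm}

\subsection{Statistical consistency and number of loci}

\begin{theorem}\label{thm:estimation}
Let $M_0$ be a regular mixture on $Y$. There are constants $C,\kappa$, depending only on $M_0$, with the following property. Let $M$ be an $r$-class mixture on $n$ taxa with $M|Y=M_0$. Suppose that its trees are binary, with diameter at most $h$ and inner edge lengths at least $f$, where $0<f\leq1\leq h$. Let $0<\delta<1$. If Algorithm \ref{alg:join} is applied to
\[
N\geq C\,e^{\kappa h}\,f^{-2}\log(n/\delta)
\]
independent gene trees drawn from $M$, then with probability at least $1-\delta$ it returns the $r$ topologies of $M$, with all weights and inner edge lengths correct to within $f$.
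\end{theorem}

\begin{proof}
Put $\eta=\sqrt{\log(n^4/\delta)/(2N)}$, so that $\eta\geq N^{-1/2}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $3\binom n4$ frequencies are within $\eta$ of their expectations. Assume that this holds.

The restriction of $M$ is a candidate in each fit of Step 1. So the fitted table is within $2\eta$ of the empirical one, and within $3\eta$ of the true one. By Theorem \ref{thm:stable} each fitted mixture has distance at most $3C_0e^{\kappa_0h}\eta$ from the restriction of $M$. For $\kappa=2\kappa_0$ and large $C$, this is less than $f/2$ and less than half the smallest gap between the weights of $M_0$. Then Step 2 numbers the classes correctly, and
\[
|\hat D_t(i,j)-D_{S_t}(i,j)|<f/2\qquad\text{for all }t,i,j .
\]

Fix $t$ and root $S_t$ at the neighbor of $y_0$. Suppose that the current clusters in Step 3 are clades, as they are at the start. Let $i,j$ be the chosen pair and $v$ their most recent common ancestor. If their clusters are not the two clades directly below $v$, then some child of $v$ is the most recent common ancestor of two taxa in different clusters. The true level of that pair exceeds that of $i,j$ by at least $f$. Its estimated level is then also larger, contrary to the choice of $i,j$. So every join is correct. Each vertex level has an error below $f/2$, and each edge length an error below $f$.
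\end{proof}

For fixed $M_0$ and $h$, the number of loci has the order $f^{-2}\log n$ which is known for ASTRAL on a single species tree \cite{SRM}.

\subsection{Computational complexity}

Fix $r$. The algorithm uses $O(n^2)$ entries of the table. They can be counted in time $O(Nn^2)$ from the graph distances in the gene trees. Each fit in Step 1 involves a bounded number of topologies and $O(r^2)$ numerical parameters. By \eqref{eqn:lipschitz} it can be done by searching a grid whose spacing is a small multiple of $N^{-1/2}$, since rounding lengths down preserves the bound on the diameter. Step 3 is single linkage clustering, which takes time $O(n^2)$. The total is $n^2(hN)^{O(r^2)}$ arithmetic operations.

\begin{remark}
The grid search shows that polynomial time is possible, and is not proposed for practical use. We have no explicit bounds for $C$ and $\kappa$. The results also leave out mixtures which have no regular restriction, such as two classes differing in a single branch length. Finally, the case $n=2r+3$ remains open. There Theorem \ref{thm:independent} shows that, for given topologies, a generic mixture is determined up to finitely many possibilities.
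\end{remark}

\begin{thebibliography}{99}

\bibitem{AH} J.~Alexander and A.~Hirschowitz. Polynomial interpolation in several variables. \emph{J. Algebraic Geom.} 4 (1995), 201--222.

\bibitem{ADR} E.~S. Allman, J.~H. Degnan and J.~A. Rhodes. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. \emph{J. Math. Biol.} 62 (2011), 833--862.

\bibitem{ALR} E.~S. Allman, C.~Long and J.~A. Rhodes. Species tree inference from genomic sequences using the log-det distance. \emph{SIAM J. Appl. Algebra Geom.} 3 (2019). arXiv:1806.04974.

\bibitem{APRS} E.~S. Allman, S.~Petrovi\'c, J.~A. Rhodes and S.~Sullivant. Identifiability of two-tree mixtures for group-based models. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 8 (2011). arXiv:0909.1854.

\bibitem{Banos} H.~Ba\~nos. Identifying species network features from gene tree quartets under the coalescent model. \emph{Bull. Math. Biol.} 81 (2019), 494--534.

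\bibitem{Dimensions} H.~Ba\~nos, N.~Bushek, R.~Davidson, E.~Gross, P.~E. Harris, R.~Krone, C.~Long, A.~Stewart and R.~Walker. Dimensions of group-based phylogenetic mixtures. \emph{Bull. Math. Biol.} 81 (2019). arXiv:1711.08686.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{CC} L.~Chiantini and C.~Ciliberto. Weakly defective varieties. \emph{Trans. Amer. Math. Soc.} 354 (2002), 151--178.

\bibitem{COV} L.~Chiantini, G.~Ottaviani and N.~Vannieuwenhoven. An algorithm for generic and low-rank specific identifiability of complex tensors. \emph{SIAM J. Matrix Anal. Appl.} 35 (2014), 1265--1287.

\bibitem{Draisma} J.~Draisma. A tropical approach to secant dimensions. \emph{J. Pure Appl. Algebra} 212 (2008), 349--363.

\bibitem{KS} B.~Kagy and S.~Sullivant. Identifiability of large phylogenetic mixtures for many phylogenetic model structures. arXiv:2508.05832 (2025).

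\bibitem{Kreidl} M.~Kreidl. Estimating species trees from quartet gene tree distributions under the coalescent model. arXiv preprint, August 2011.

\bibitem{LS} C.~Long and S.~Sullivant. Identifiability of 3-class Jukes--Cantor mixtures. \emph{Adv. Appl. Math.} 64 (2015). arXiv:1406.7256.

\bibitem{ASTRAL} S.~Mirarab, R.~Reaz, M.~S. Bayzid, T.~Zimmermann, M.~S. Swenson and T.~Warnow. ASTRAL: genome-scale coalescent-based species tree estimation. \emph{Bioinformatics} 30 (2014), i541--i548.

\bibitem{MR} E.~Mossel and S.~Roch. Phylogenetic mixtures: concentration of measure in the large-tree limit. \emph{Ann. Appl. Probab.} 22 (2012), 2429--2459.

\bibitem{RS} J.~A. Rhodes and S.~Sullivant. Identifiability of large phylogenetic mixture models. \emph{Bull. Math. Biol.} 74 (2012). arXiv:1011.4134.

\bibitem{Anchors} E.~Sayyari and S.~Mirarab. Anchoring quartet-based phylogenetic distances and applications to species tree reconstruction. \emph{BMC Genomics} 17, Suppl.~10 (2016).

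\bibitem{SempleSteel} C.~Semple and M.~Steel. \emph{Phylogenetics}. Oxford University Press, 2003.

\bibitem{SRM} S.~Shekhar, S.~Roch and S.~Mirarab. Species tree estimation using ASTRAL: how many genes are enough? \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 15 (2018). arXiv:1704.06831.

\bibitem{SNaQ} C.~Sol\'is-Lemus and C.~An\'e. Inferring phylogenetic networks with maximum pseudolikelihood under incomplete lineage sorting. \emph{PLoS Genet.} 12 (2016), e1005896.

\bibitem{MAST} T.~K.~F. Wong et al. MAST: phylogenetic inference with mixtures across sites and trees. \emph{Syst. Biol.} 73 (2024), 375--391.

\end{thebibliography}

\end{document}
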